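# Least Favorable Laws for Inference on Mean-Variance Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the critical value of the likelihood ratio (LR) confidence region of Chernozhukov, Kocatulum and Menzel (2012) can be for a mean-variance frontier. For Hansen-Jagannathan and Markowitz sets, which have three parameters, the least favorable limit law is exactly $\chi^2_2$. For Fama's frontier with $p-1$ factors, which has $p(p+1)/2$ parameters, the worst-case tail is asymptotic to $2^{p-2}$ times the $\chi^2_p$ tail. We give a closed-form bound that holds at every level and has this sharp tail. The matching lower bound comes from markets with regime-dependent volatility, where the statistic turns into a last passage percolation time. As the number of factors grows, the worst-case critical value is asymptotic to $\kappa p$, with a universal constant $2.29\le\kappa\le3.45$. The results provide critical values that need no simulation, and they quantify the guaranteed advantage of LR regions over structured projection.

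**Keywords:** Hansen-Jagannathan bound, multi-factor frontier, confidence set, least favorable distribution, tube formula, last passage percolation

**JEL classification:** C12, C58, G11

## 1. Introduction

This paper studies the cost of covering an entire mean-variance set with a confidence region. The sets have the form
$$\Theta_0=\{(\delta,\sigma):\ \delta\in\Delta,\ \sigma(\delta)-\sigma\le0\}.\tag{1.1}$$
Here $\Delta\subset\mathbb R^p\setminus\{0\}$ is a set of targets. The frontier $\sigma(\cdot)$ is determined by a positive definite $p\times p$ matrix $G=D'\Sigma^{-1}D$, where $\Sigma$ is the covariance matrix of a vector $r$ of $N$ returns with mean $v$. We take three examples from Chernozhukov, Kocatulum and Menzel (2012), henceforth CKM.

**Example 1: Stochastic Discount Factors.** Let $D=[v,1_N]$. By Hansen and Jagannathan (1991), a discount factor with mean $\mu$ that prices the assets has variance at least $\sigma^2(\delta)=\delta'G\delta$, where $\delta=(-\mu,1)'$. This defines the HJ set, with $p=2$.

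**Example 2: Asset Portfolios.** With the same $D$, the smallest variance of a fully invested portfolio with mean $\mu$ is $\sigma^2(\delta)=\delta'G^{-1}\delta$, where $\delta=(\mu,1)'$. This defines the Markowitz (1952) set, again with $p=2$.

**Example 3: Multi-Factor Frontiers.** Let $f$ be a vector of $p-1$ standardized factors, let $r$ denote excess returns, and let $D=[v,\operatorname{Cov}(r,f)]$. The smallest variance of a portfolio with mean $\mu$ and loadings $\beta$ is $\sigma^2(\delta)=\delta'G^{-1}\delta$, where $\delta=(\mu,\beta')'$. This defines the Markowitz-Fama (MF) set of Fama (1996).

### 1.1. Overview

CKM cover $\Theta_0$ by lowering the estimated frontier by $\sqrt c$ pointwise standard errors. The critical value $c$ depends on the unknown covariance matrix $\Omega$ of the estimate of $G$, and is simulated. Their benchmark is structured projection in the manner of Scheffé (1953), which in effect uses a $\chi^2_d$ quantile with $d=p(p+1)/2$. They explain why projection is conservative and show on U.S. data that it gives a larger region.

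This comparison raises a question. *What is the smallest critical value that works for every market?* Equivalently, how much of the advantage over projection is guaranteed? We give three answers.

1. For HJ and Markowitz sets, the value is exactly $2\log(1/\alpha)$ at significance level $\alpha$ (Theorem 1).
2. For MF sets, it is the $\chi^2_p$ critical value at level $\alpha/2^{p-2}$, up to an error that vanishes as $\alpha\to0$. An explicit bound holds at all levels (Theorem 2).
3. At a fixed level, it grows like $\kappa p$, while the projection critical value grows like $p^2/2$ (Theorem 3).

We have not found this question in the literature on frontiers. That literature includes GMM confidence regions (Peñaranda and Sentana, 2011), exact distributions under normality (Kan and Robotti, 2016) and estimation with many assets (Bodnar et al., 2024).

The closest statistical work concerns simultaneous confidence bands for a *given* covariance matrix. Wynn and Bloomfield (1971) treat quadratic regression, which corresponds to $p=2$. The tube method of Hotelling (1939) and Weyl (1939) gives an inequality for curves (Naiman, 1986) and tail expansions in higher dimensions (Sun, 1993). These expansions are not uniform in $\Omega$, and our lower bounds arise as $\Omega$ degenerates. Kuriki and Wynn (2019) solve an opposite problem for $p=2$: they minimize the length of the relevant curve over experimental designs.

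The upper bound in Theorem 2 follows the strategy of Bürgisser, Cucker and Lotz (2008) and Lotz (2015), who control the curvature terms of a tube by counting roots. See also Edelman and Kostlan (1995) and Basu and Lerario (2023). The explicit bounds for tubes in those papers involve the ambient dimension, here $d$. The covering numbers of Zhang and Kileel (2023), combined with chaining, give the order $p$ up to a logarithmic factor. Our contributions are a bound with the sharp leading constant, markets that attain it, and explicit linear growth. The lower bound uses the staircase triangulation familiar from toric geometry (Sturmfels, 1996). The proof of Theorem 3 adapts a dimension count of Barvinok (2002) and the convex comparison of van den Berg and Kesten (1993).

Section 2 states the results, Section 3 tabulates critical values, and Section 4 concludes. The Appendix contains the proofs.

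## 2. Inference Results

### 2.1. Basic Constructions

We use the following version of CKM's Condition C.

**Condition G.** *The matrix $G$ is positive definite, and $\sqrt n(\widehat G-G)\rightsquigarrow Z$, where $Z$ is a centered Gaussian symmetric matrix. The covariance matrix $\Omega$ of the $d$ distinct entries of $Z$ is positive definite, and $\widehat\Omega\to_p\Omega$.*

Let $\widehat\sigma(\delta)$ be the plug-in frontier and $\widehat s(\delta)/\sqrt n$ its delta-method standard error. The LR region and statistic are
$$R_{LR}(c)=\Big\{(\delta,\sigma):\sigma\ge\widehat\sigma(\delta)-\sqrt{c/n}\,\widehat s(\delta)\Big\},\qquad
\mathcal L_n=\sup_{(\delta,\sigma)\in\Theta_0}\left[\frac{\sqrt n(\widehat\sigma(\delta)-\sigma)}{\widehat s(\delta)}\right]_+^2 .$$
Thus $\Theta_0\subseteq R_{LR}(c)$ if and only if $\mathcal L_n\le c$. The next lemma specializes CKM's limit theorem.

**Lemma 1 (Limit Law).** *In Examples 1–3, under Condition G,*
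$$\mathcal L_n\rightsquigarrow\mathcal L_\Omega:=\sup_{x\in\mathbb R^p\setminus\{0\}}\frac{[x'Zx]_+^2}{\operatorname{Var}(x'Zx)}.\tag{2.1}$$
*The limit law has no atoms in $(0,\infty)$.*

Our objects of study are the worst-case tail and the worst-case critical value,
$$Q_p(c)=\sup_{\Omega\succ0}\mathrm P(\mathcal L_\Omega>c),\qquad k_p(1-\alpha)=\inf\{c:Q_p(c)\le\alpha\}.$$
The region $R_{LR}(c)$ has asymptotic coverage at least $1-\alpha$ for every $\Omega$ exactly when $c\ge k_p(1-\alpha)$. We write $\bar F_j(c)=\mathrm P(\chi^2_j>c)$, and $\chi^2_j(1-\alpha)$ for the corresponding quantile.

**Remark 1 (Compact Parameter Spaces).** CKM intersect $\Theta_0$ with a compact set. This can only lower the statistic, and the limit increases to (2.1) as the set grows. Our upper bounds therefore apply to their regions, including the asymptotically equivalent weighted Wald regions. The lower bounds apply in the limit of large parameter spaces.

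### 2.2. The Least Favorable Law for HJ and Markowitz Sets

**Theorem 1 (Two Degrees of Freedom).** *For every $c>0$,*
$$Q_2(c)=e^{-c/2}.$$
*Hence $k_2(1-\alpha)=2\log(1/\alpha)$.*

Projection uses three degrees of freedom for these sets. One of them is always superfluous, and no larger saving can be guaranteed.

### 2.3. Sharp Tail Bounds for MF Sets

One might guess from Theorem 1 that $\chi^2_p$ is least favorable in general. This fails for every $p\ge3$.

To state the upper bound, write $\binom ab=\Gamma(a+1)/[\Gamma(b+1)\Gamma(a-b+1)]$ and define
$$U_p(c)=2^{p-2}\bar F_p(c)+\sum_{j=1}^{p-1}2^{p-3-j}\binom pj\binom{(p-1)/2}{j/2}\bar F_{p-j}(c).\tag{2.2}$$

To state the lower bound, consider the cells $(i,j)$ with $1\le i\le j\le p$. A *path* starts at $(1,p)$, moves from $(i,j)$ to $(i+1,j)$ or $(i,j-1)$, and stops on the diagonal. There are $2^{p-1}$ paths, each with $p$ cells. Given independent standard normal variables $g_{ij}$, put $W_{ij}=g_{ij}^2$ for $i<j$ and $W_{ii}=[g_{ii}]_+^2$. The point-to-line last passage time is
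$$T_p=\max_{\text{paths }\ell}\ \sum_{(i,j)\in\ell}W_{ij}.$$

**Theorem 2 (Worst-Case Tail).** *For every $p\ge2$ and $c>0$,*
$$\mathrm P(T_p>c)\le Q_p(c)\le U_p(c).\tag{2.3}$$
*For fixed $p$, as $c\to\infty$ and $\alpha\to0$ respectively,*
$$Q_p(c)=2^{p-2}\bar F_p(c)\{1+O(c^{-1/2})\},\qquad k_p(1-\alpha)=\chi^2_p(1-2^{2-p}\alpha)+o(1).\tag{2.4}$$

The constant $2^{p-2}$ is half of the Bézout number of $p-1$ quadratic equations. The halving reflects one-sided coverage. Each new factor thus adds one degree of freedom and doubles the worst-case tail.

**Corollary 1 (Validity without Simulation).** *Under Condition G, if $c>0$ and $U_p(c)\le\alpha$, then $\lim_n\mathrm P[\Theta_0\subseteq R_{LR}(c)]\ge1-\alpha$.*

Simulating the exact critical value requires solving the nonconvex problem (2.1) in every draw. Stopping at a local maximum makes the resulting region too small. Corollary 1 avoids this optimization.

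### 2.4. Growth with the Number of Factors

**Theorem 3 (Linear Growth).** *There is a constant $\kappa\in[2.29,\,3.45]$ such that, for every $\alpha\in(0,1)$,*
$$\lim_{p\to\infty}k_p(1-\alpha)/p=\kappa .$$
*Moreover, for all $p$ and $\alpha$,*
$$k_p(1-\alpha)\le\Big(\sqrt{\kappa p}+\sqrt{2\log(1/\alpha)}\Big)^2 .$$

**Remark 2 (The Invariant Case Is Not Least Favorable).** If $Z$ belongs to the Gaussian orthogonal ensemble, then $\mathcal L_\Omega$ is the squared positive part of a normalized largest eigenvalue, and $\mathcal L_\Omega/p\to_p2$. Since $\kappa>2$, critical values taken from this case have worst-case coverage tending to zero.

### 2.5. Attainability with I.I.D. Returns

The supremum defining $Q_p$ ranges over all covariance matrices. We now check that the ones used in our lower bounds arise from actual return distributions.

**Proposition 1 (Least Favorable Markets).** *Let $\widehat G$ be computed from sample means and covariances of i.i.d. data.*

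*(i) In Examples 1 and 2, there are two-asset markets satisfying Condition G along which $\mathcal L_\Omega\rightsquigarrow\chi^2_2$.*

*(ii) In Example 3, let $\Omega_0$ be any positive definite diagonal covariance matrix. There are $p$-asset markets satisfying Condition G along which $\mathcal L_\Omega\rightsquigarrow\mathcal L_{\Omega_0}$.*

The lower bound in (2.3) and the constant $2.29$ are proved with diagonal covariance matrices, so they persist under i.i.d. sampling. The markets in (ii) have small means and loadings and $p$ volatility regimes. They satisfy the conditions for inference, although they lie outside the jointly normal model that motivates Example 3.

### 2.6. Comparison with Structured Projection

Let $R_{Proj}$ be the union of the sets (1.1) as $G$ ranges over its Wald confidence ellipsoid, which has critical value $c_d=\chi^2_d(1-\alpha)$. Call the distance from $\widehat\sigma(\delta)$ down to the boundary of a region its *margin*.

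**Proposition 2 (Guaranteed Gain).** *Let $\alpha<1/2$ and assume Condition G. The margin of $R_{Proj}$, divided by the margin of the exactly calibrated LR region, converges in probability to a constant that does not depend on $\delta$. The infimum of this constant over $\Omega$ is $\sqrt{c_d/k_p(1-\alpha)}$, which is asymptotic to $\sqrt{p/(2\kappa)}$ as $p\to\infty$.*

With many factors, projection is therefore wider by an unbounded multiple in every market.

## 3. Numerical Illustration

For two and three factors, (2.2) reads
$$U_3=2\bar F_3+\tfrac6\pi\bar F_2+\tfrac34\bar F_1,\qquad U_4=4\bar F_4+6\bar F_3+\tfrac92\bar F_2+\bar F_1 .$$
The table gives 95% critical values. The first universal value comes from Theorem 1. The others solve $U_p(c)=0.05$ and are rounded up. The last column is the implied lower bound on the ratio in Proposition 2.

| Frontier | $p$ | $d$ | Universal value | Projection value | Ratio of margins |
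|---|---|---|---|---|---|
| HJ, Markowitz, one factor | 2 | 3 | 5.99 | 7.81 | $\ge1.14$ |
| Two factors | 3 | 6 | 10.1 | 12.59 | $\ge1.11$ |
| Three factors | 4 | 10 | 14.1 | 18.31 | $\ge1.13$ |
| Five factors | 6 | 21 | 22.5 | 32.67 | $\ge1.20$ |
| Ten factors | 11 | 66 | 45.1 | 85.96 | $\ge1.38$ |

## 4. Conclusion

The worst-case cost of covering a frontier is governed by its dimension and its algebraic degree, and it grows much more slowly than the number of parameters. We have determined this cost exactly for HJ and Markowitz sets, and up to a vanishing error at small levels for every MF set.

Two questions remain open. We do not know $Q_p(c)$ at fixed $c$ for $p\ge3$, or whether the sum in (2.2) can be dropped as it can for $p=2$. We also do not know the value of $\kappa$, or whether it equals the growth rate of $T_p$.

## Appendix A. Proofs

Throughout, $q=p-1$. Give the space of symmetric $p\times p$ matrices the inner product
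$$\langle A,B\rangle=\operatorname{Cov}(\operatorname{tr}AZ,\operatorname{tr}BZ).$$
Then $\operatorname{tr}AZ=\langle A,g\rangle$ for a standard Gaussian vector $g$ in this space, and
$$\mathcal L_\Omega=\Big[\max_{w\in M}\langle g,w\rangle\Big]_+^2,\qquad M=\{xx'/\|xx'\|:x\ne0\}.\tag{A.1}$$
The set $M$ is a compact submanifold of the unit sphere, diffeomorphic to real projective space of dimension $q$.

At $w=xx'/\|xx'\|$, let $\mathcal T_w$ be the tangent space. Let $\mathcal N_w$ be the orthogonal complement of
$$\mathbb Rw\oplus\mathcal T_w=\{xy'+yx':y\in\mathbb R^p\}.$$
For $\nu\in\mathcal N_w$, let $A_\nu$ be the Hessian at $w$ of the function $\langle\nu,\cdot\rangle$ on $M$. Denote its eigenvalues by $\lambda=(\lambda_1,\dots,\lambda_q)$.

The statistic (2.1) is unchanged by positive rescaling of $Z$ and by invertible linear changes of $x$. It is also defined for singular $\Omega$, provided $\operatorname{Var}(x'Zx)>0$ for all $x\ne0$. On this larger class, write the entries of $Z$ as $\Omega^{1/2}$ times one fixed standard Gaussian vector. Then $\mathcal L_\Omega$ is continuous in $\Omega$ and bounded by the squared length of that vector. Admitting such singular matrices therefore changes neither $Q_p$ nor $\sup_\Omega\mathrm E\mathcal L_\Omega$.

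### A.1. Proof of Lemma 1

The supremum over $\sigma$ is attained at $\sigma(\delta)$. The resulting ratio is continuous in $\delta$ and depends only on the line through $\delta$. In each example these lines are dense, so we may let $\delta$ range over the unit sphere.

The derivative of $\sigma(\delta)$ with respect to $G$ in the direction $Z$ is $\pm x'Zx/(2\sigma(\delta))$. In Example 1 the sign is positive and $x=\delta$. In the other examples the sign is negative and $x=G^{-1}\delta$. The delta method applies uniformly on the sphere, and $\widehat s$ converges uniformly to the standard deviation of this derivative, which is bounded away from zero. Since $Z$ and $-Z$ have the same law, (2.1) follows.

By (A.1), $\mathcal L_\Omega$ is $\|g\|^2$ times a variable independent of $\|g\|$. It therefore has no positive atoms. ∎

### A.2. A Curvature Bound

Let $e_j$ be the $j$th elementary symmetric polynomial. With $\nu$ standard Gaussian in $\mathcal N_w$, put
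$$K_j=\int_M\mathrm E\,e_j(|\lambda_1|,\dots,|\lambda_q|)\,dw .$$
In particular, $K_0$ is the volume of $M$. Define
$$\mu_r=\prod_{i=1}^r\mathrm E\chi_i=\frac{r!}{2^{r/2}\Gamma(r/2+1)} .$$
Writing $|S^r|$ for the area of the unit sphere in $\mathbb R^{r+1}$, we have
$$|S^r|\,\mu_r=2(2\pi)^{r/2},\qquad\binom qj\frac{\mu_j\mu_{q-j}}{\mu_q}=\binom{q/2}{j/2}.\tag{A.2}$$
Let $\operatorname{vol}(X)$ be the product of the singular values of a matrix $X$, equal to one if $X$ is empty. By Gram-Schmidt orthogonalization, a standard Gaussian $r\times s$ matrix with $r\le s$ has $\mathrm E\operatorname{vol}(X)=\mu_s/\mu_{s-r}$.

**Lemma 2.** *For $0\le j\le q$ and every $\Omega\succ0$,*
$$K_j\le2^{q-j}\binom pj\binom qj(2\pi)^{q/2}\frac{\mu_j}{\mu_q}.$$

*Proof.* Let $g_1,\dots,g_{q-j}$ and $h_0,\dots,h_{p-j}$ be independent copies of $g$. For $a\in S^{p-j}$, put $h(a)=\sum_ia_ih_i$. On $M\times S^{p-j}$, consider
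$$F(w,a)=\big(\langle g_1,w\rangle,\dots,\langle g_{q-j},w\rangle,\ \langle h(a),w\rangle,\ \operatorname{proj}_{\mathcal T_w}h(a)\big).$$
In local orthonormal frames, $F(w,a)$ is a standard Gaussian vector. Its dimension is $q+p-j$, the same as that of the domain.

By the Kac-Rice formula (Azaïs and Wschebor, 2009, Chapter 6), all zeros of $F$ are almost surely nondegenerate, and
$$\mathrm E\#\{F=0\}=(2\pi)^{-(q+p-j)/2}\int_{M\times S^{p-j}}\mathrm E\big[\,|\det dF|\ \big|\ F=0\big].\tag{A.3}$$

*Step 1 (Counting zeros).* For any $h$, let $\widetilde h$ be the symmetric matrix satisfying $\langle h,A\rangle=\operatorname{tr}\widetilde hA$ for all $A$. The equation $F=0$ is equivalent to
$$x'\widetilde g_ix=0\quad(1\le i\le q-j),\qquad\Big(\sum_ia_i\widetilde h_i\Big)x=0 .$$
Locally, the two systems differ by an invertible smooth matrix factor. Each pair $(w,\pm a)$ of nondegenerate zeros therefore gives an isolated solution in $\mathbb{CP}^{q}\times\mathbb{CP}^{p-j}$.

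The multihomogeneous Bézout theorem (Morgan and Sommese, 1987) bounds the number of isolated solutions by the coefficient of $s^qt^{p-j}$ in $(2s)^{q-j}(s+t)^p$. Hence
$$\#\{F=0\}\le2\cdot2^{q-j}\binom pj\quad\text{almost surely}.\tag{A.4}$$

*Step 2 (The Jacobian).* Given $F(w,a)=0$, the vector $\nu=h(a)$ is standard Gaussian in $\mathcal N_w$, and
$$dF=\begin{pmatrix}X_1&0\\ \bar A&H\end{pmatrix},\qquad\bar A=\begin{pmatrix}0\\A_\nu\end{pmatrix}\in\mathbb R^{p\times q}.$$
Here $X_1$ is $(q-j)\times q$ and $H$ is $p\times(p-j)$. Both are standard Gaussian, and $X_1$, $H$, $\nu$ are independent.

Let the rows of the $j\times p$ matrix $O$ be an orthonormal basis of the orthogonal complement of the range of $H$. Then
$$|\det dF|=\operatorname{vol}(H)\left|\det\begin{pmatrix}X_1\\O\bar A\end{pmatrix}\right| .$$
Averaging the last factor over $X_1$ gives $\mu_{q-j}\operatorname{vol}(O\bar A)$. The row space of $O$ is uniformly distributed and independent of $\operatorname{vol}(H)$, whose mean is $\mu_p/\mu_j$.

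We may realize this row space as that of a standard Gaussian $j\times p$ matrix $X_2$. Then $\operatorname{vol}(X_2\bar A)=\operatorname{vol}(X_2)\operatorname{vol}(O\bar A)$, with independent factors, and $\mathrm E\operatorname{vol}(X_2)=\mu_p/\mu_{p-j}$. With $X$ a standard Gaussian $j\times q$ matrix, it follows that
$$\mathrm E\big[\,|\det dF|\ \big|\ F=0\big]=\frac{\mu_{q-j}\,\mu_{p-j}}{\mu_j}\,\mathrm E\operatorname{vol}(XA_\nu).\tag{A.5}$$

*Step 3 (Comparison with $e_j$).* Fix $\nu$. By rotation invariance we may take $A_\nu$ diagonal. For a set $I$ of $j$ columns, put $\lambda_I=\prod_{i\in I}\lambda_i$. The Cauchy-Binet formula and the Cauchy-Schwarz inequality give
$$\operatorname{vol}(XA_\nu)=\Big(\sum_I\lambda_I^2\det(X_I)^2\Big)^{1/2}\ge\sum_I|\lambda_I|\frac{\det(X_I)^2}{\operatorname{vol}(X)} .$$
The $\binom qj$ fractions are identically distributed and sum to $\operatorname{vol}(X)$. Therefore
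$$\mathrm E[\operatorname{vol}(XA_\nu)\mid\nu]\ge\binom qj^{-1}\frac{\mu_q}{\mu_{q-j}}\,e_j(|\lambda|).$$

Substituting this into (A.5) and (A.3), and using (A.2), we obtain
$$\mathrm E\#\{F=0\}\ge2(2\pi)^{-q/2}\binom qj^{-1}\frac{\mu_q}{\mu_j}K_j .$$
Comparison with (A.4) proves the lemma. ∎

### A.3. Proof of Theorem 1

For $p=2$, Lemma 2 with $j=0$ shows that $M$ is a closed curve of length at most $2\pi$. Parametrize it at constant speed as $w(s)$, $s\in\mathbb R/2\pi\mathbb Z$. The angle between $w(s)$ and $w(t)$ is at most the circular distance between $s$ and $t$. Hence $\langle w(s),w(t)\rangle\ge\cos(s-t)$.

Slepian's (1962) inequality states that, at equal variances, larger covariances make a Gaussian maximum stochastically smaller. With $g_1,g_2$ independent standard normal variables, it gives
$$\mathrm P(\mathcal L_\Omega>c)\le\mathrm P\Big(\max_s(g_1\cos s+g_2\sin s)>\sqrt c\Big)=e^{-c/2}.$$

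For the reverse inequality, take $Z=\begin{pmatrix}g_1&g_2\\g_2&-g_1\end{pmatrix}$. At $x=(\cos s,\sin s)'$,
$$x'Zx=g_1\cos2s+g_2\sin2s.\tag{A.6}$$
This has unit variance for all $s$, and $\mathcal L_\Omega=g_1^2+g_2^2$. ∎

### A.4. Proof of Theorem 2 and Corollary 1

**Part 1 (Upper bound).** Suppose $\mathcal L_\Omega>c$, and let $w$ attain the maximum in (A.1). The first- and second-order conditions give
$$g=tw+\nu,\qquad t>\sqrt c,\qquad\nu\in\mathcal N_w,\qquad tI\succeq A_\nu .$$
The map $(w,t,\nu)\mapsto tw+\nu$ has Jacobian $|\det(tI-A_\nu)|$. By the area formula,
$$\mathrm P(\mathcal L_\Omega>c)\le(2\pi)^{-p/2}\int_{\sqrt c}^\infty e^{-t^2/2}\int_M\mathrm E\big[\det(tI-A_\nu)\,1\{tI\succeq A_\nu\}\big]\,dw\,dt .$$

Let $\lambda^+$ and $\lambda^-$ be the vectors of positive and negative parts of $\lambda$. The expression inside the expectation is at most
$$\prod_i(t+\lambda_i^-)=\sum_{j=0}^qt^{q-j}e_j(\lambda^-).$$
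For $j\ge1$ we have $e_j(\lambda^-)+e_j(\lambda^+)\le e_j(|\lambda|)$. The symmetry $\nu\mapsto-\nu$ then gives $\int_M\mathrm E\,e_j(\lambda^-)\,dw\le K_j/2$. By (A.2),
$$(2\pi)^{-p/2}\int_{\sqrt c}^\infty t^{q-j}e^{-t^2/2}\,dt=\tfrac12(2\pi)^{-q/2}\mu_{q-j}\bar F_{p-j}(c).$$

Lemma 2 and (A.2) now yield
$$\mathrm P(\mathcal L_\Omega>c)\le\tfrac12\,2^q\bar F_p(c)+\tfrac14\sum_{j=1}^q2^{q-j}\binom pj\binom{q/2}{j/2}\bar F_{p-j}(c)=U_p(c).$$
Together with Lemma 1, this also proves Corollary 1.

**Part 2 (Lower bound).** For $\epsilon>0$, let $\Omega_\epsilon$ be the diagonal covariance matrix defined by
$$x'Zx=\sum_{i\le j}\epsilon^{ij}g_{ij}x_ix_j ,$$
where the exponent is the product of $i$ and $j$.

Fix a path $\ell$ ending at $(l,l)$. When the path is read backwards, each cell introduces exactly one new index. We can therefore choose $b_1,\dots,b_p$ successively so that
$$\eta(i,j):=ij+b_i+b_j$$
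vanishes on $\ell$. We claim that $\eta(i,j)>0$ at all other cells with $i\le j$.

The path and its reflection in the diagonal form a staircase from $(1,p)$ to $(p,1)$, on which $\eta=0$. Let $r_j$ be the row in which the staircase passes between columns $j+1$ and $j$. Then $r_j$ is nonincreasing in $j$, and $b_{j+1}-b_j=-r_j$. Hence
$$\eta(i,j+1)-\eta(i,j)=i-r_j .$$
In row $i$, the staircase occupies a nonempty interval of columns. The increments are strictly negative to the left of this interval and strictly positive to its right. This proves the claim.

Now let $z\in\mathbb R^\ell$ have nonzero entries, with $z_{ll}>0$. Reading the path backwards again, we find $y\in\mathbb R^p$ with $y_iy_j=z_{ij}$ on $\ell$. Put $x_i=\epsilon^{b_i}y_i$. Then $\epsilon^{ij}x_ix_j=\epsilon^{\eta(i,j)}y_iy_j$, so as $\epsilon\to0$,
$$\frac{x'Zx}{\sqrt{\operatorname{Var}(x'Zx)}}\longrightarrow\frac1{\|z\|}\sum_{(i,j)\in\ell}g_{ij}z_{ij}.$$
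The supremum of the right side over such $z$ is $(\sum_\ell W_{ij})^{1/2}$. Thus, for every realization of the $g_{ij}$,
$$\liminf_{\epsilon\to0}\mathcal L_{\Omega_\epsilon}\ge T_p .\tag{A.7}$$
Fatou's lemma gives $Q_p(c)\ge\mathrm P(T_p>c)$.

**Part 3 (The tails agree).** Theorem 1 covers $p=2$, so let $p\ge3$. For $j\ge1$ we have $\bar F_{p-j}(c)/\bar F_p(c)=O(c^{-1/2})$. Hence $U_p$ has the expansion stated in (2.4).

For the lower bound, let $E_\ell$ be the event that $\sum_\ell g_{ij}^2>c$ and that the terminal variable $g_{ll}$ is positive. It has probability $\bar F_p(c)/2$ and implies $T_p>c$.

Two distinct paths share $s\le p-1$ cells. Let $Y_0$ be the sum of $g_{ij}^2$ over the shared cells. Let $Y_1$ and $Y_2$ be the sums over the remaining cells of the two paths. These three variables are independent. Since $p-1\ge2$, the function $c\mapsto e^{c/2}\bar F_{p-1}(c)$ is nondecreasing on $\mathbb R$. Therefore
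$$\mathrm P(E_\ell\cap E_{\ell'})\le\mathrm E\,\bar F_{p-1}\Big(c-\frac{Y_1+Y_2}2\Big)\le\bar F_{p-1}(c)\,\mathrm Ee^{(Y_1+Y_2)/4}=2^{p-s}\bar F_{p-1}(c).$$

Bonferroni's inequality gives
$$\mathrm P(T_p>c)\ge2^{p-2}\bar F_p(c)-2^{3p}\bar F_{p-1}(c),$$
which proves the first statement in (2.4). The second follows because $\bar F_p(c+t)/\bar F_p(c)\to e^{-t/2}$ for every fixed $t$. ∎

### A.5. Proof of Theorem 3

**Part 1 (Existence of the limit).** Let $L_p=\sup_\Omega\mathrm E\mathcal L_\Omega$ in dimension $p\ge1$. Suppose $Z$ is block diagonal with two independent blocks. Its standardized quadratic form is $a_1V_1+a_2V_2$, where $V_1,V_2$ are the standardized forms of the blocks and $(a_1,a_2)$ ranges over the nonnegative unit vectors. The statistic (2.1) is then the sum of the statistics of the two blocks.

Thus $L_{p+p'}\ge L_p+L_{p'}$. By Fekete's lemma,
$$L_p/p\to\kappa:=\sup_pL_p/p\in(0,\infty].$$

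By (A.1), $\sqrt{\mathcal L_\Omega}$ is a 1-Lipschitz function of $g$. Its variance is therefore at most one. By Gaussian concentration, it deviates from its mean by more than $t$ in either given direction with probability at most $e^{-t^2/2}$. Consequently $|\sqrt{k_p(1-\alpha)}-\sqrt{L_p}|$ is bounded by a constant depending only on $\alpha$, and
$$\sqrt{k_p(1-\alpha)}\le\sqrt{L_p}+\sqrt{2\log(1/\alpha)} .$$
Since $L_p\le\kappa p$, it remains only to bound $\kappa$.

**Part 2 ($\kappa\le3.45$).** Let $He_m$ be the monic Hermite polynomial of degree $m$ for the standard normal law. For $w\in M$, put $\psi_w=He_m(\langle g,w\rangle)/\sqrt{m!}$. Then $\mathrm E\psi_w\psi_{w'}=\langle w,w'\rangle^m$.

The span of the $\psi_w$ in $L^2$ is therefore isometric to the span of the tensors $w^{\otimes m}$. These are multiples of the tensors $x^{\otimes2m}$, so the span has dimension at most $\binom{2m+p-1}{p-1}$. If the polynomials $\{\xi_i\}$ form an orthonormal basis of the span, then $\psi_w^2\le\sum_i\xi_i^2$ pointwise, by the Cauchy-Schwarz inequality. Hence
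$$\mathrm E\sup_{w\in M}\psi_w^2\le\binom{2m+p-1}{p-1}.\tag{A.8}$$

Fix $\tau>1$ and let $u^2=m(\tau+2+1/\tau)$. For $0\le s\le m$, put $\phi_s=(u+\sqrt{u^2-4s})/2$. This function is decreasing, satisfies $\phi_s=u-s/\phi_s$, and has $\phi_m=\sqrt{m\tau}$.

For $y\ge u$, the recurrence $He_{k+1}(y)=yHe_k(y)-kHe_{k-1}(y)$ and induction give $He_{k+1}(y)/He_k(y)\ge\phi_k$ for $k<m$. Integrating by parts with $s=\phi_s(u-\phi_s)$, we get
$$\log He_m(y)\ge\int_0^m\log\phi_s\,ds=m\log\phi_m+\frac{(u-\phi_m)^2}2=\frac m2\Big(\log(m\tau)+\frac1\tau\Big).$$
By (A.8) and Markov's inequality,
$$Q_p(u^2)\le\binom{2m+p-1}{p-1}\,m!\,(m\tau)^{-m}e^{-m/\tau}.$$

Take $m=\lfloor0.6p\rfloor$ and $\tau=3.45$, so that $u^2\le3.45p$. By Stirling's formula, $p^{-1}$ times the logarithm of the right side converges to
$$(2.2\log2.2-1.2\log1.2)-0.6\,(1+\log3.45+1/3.45)<1.5159-1.5169<0 .$$
Thus $Q_p(3.45p)\to0$, and $\kappa\le3.45$.

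**Part 3 ($\kappa\ge2.29$).** By (A.7) and Fatou's lemma, $L_p\ge\mathrm ET_p$. Let $r=\lfloor p/2\rfloor$. The $r\times r$ square with corner $(1,p)$ lies strictly above the diagonal. Since all weights are nonnegative, $T_p$ is at least the corner-to-corner last passage time of this square. The weights in the square are independent $\chi^2_1$ variables.

Let $W\sim\chi^2_1$ and $h(t)=\mathrm E(W-t)_+$. The density $f_W$ is log-convex. Hence so is $h(t)=\int_0^\infty sf_W(t+s)\,ds$ on $[0,\infty)$. Using the tangent to $\log h$ at $t=1$, we obtain $h(t)\ge ae^{(b-t)/a}$ for $t\ge0$, where
$$a=\frac{h(1)}{\bar F_1(1)}=\frac{\sqrt{2/(\pi e)}}{\bar F_1(1)}=1.5251\ldots,\qquad b=1+a\log\bar F_1(1)=-0.7506\ldots$$

Let $Y$ be $b$ plus $a$ times a standard exponential variable. For $t\ge0$,
$$\mathrm E(Y-t)_+=ae^{(b-t)/a}\le h(t).$$
For $t<0$,
$$\mathrm E(Y-t)_+\le\mathrm EY_+-t\le h(0)-t=h(t).$$
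Thus $Y$ is smaller than $W$ in the increasing convex order. A last passage time is increasing and convex in each weight. Replacing the weights one at a time by independent copies of $Y$ therefore cannot increase its mean.

Every path across the square has $2r-1$ cells. Rost's (1981) theorem states that, with standard exponential weights, the last passage time divided by $r$ converges to 4. By Fatou's lemma,
$$\kappa\ge\liminf_p\mathrm ET_p/p\ge b+2a>2.29 .\qquad∎$$

### A.6. Proof of Proposition 1

Let $\zeta=(1,0)'$ in Examples 1 and 2, and $\zeta=(1,f')'$ in Example 3. Put $y_x=x'D'\Sigma^{-1}(r-v)$. All distributions below have finite moments of every order. By the delta method, the process $x'Zx$ has the same covariance function as
$$\Psi_x=2y_x\,\zeta'x-y_x^2 .$$

(i) Let $\vartheta$ have density $(1-\cos\vartheta)/(2\pi)$ on $[0,2\pi)$, and let $\varepsilon\sim N(0,I_2)$ be independent of it. Put
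$$\xi=2(\cos\vartheta,\sin\vartheta)'+\epsilon\varepsilon .$$
Then $\mathrm E\xi=-\zeta$. Let $G=\operatorname{Var}(\xi)$, choose $v$ so that $D=[v,1_2]$ is invertible, and set
$$r=v+DG^{-1}(\xi+\zeta).$$

Direct calculation gives $D'\Sigma^{-1}D=G$ and $\Psi_x=(\zeta'x)^2-(x'\xi)^2$. For $\epsilon>0$ the vector $\xi$ has a density, so $\Omega\succ0$.

At $\epsilon=0$ and $x=(\cos s,\sin s)'$, we have $(x'\xi)^2=2+2\cos(2\vartheta-2s)$. The angle $2\vartheta$ is uniform modulo $2\pi$, so the limiting covariance function is proportional to that of (A.6). The claim follows by continuity in $\Omega$.

(ii) Let $f$ be uniform on the $p$ vertices of a regular simplex, centered and scaled so that $\mathrm E\zeta\zeta'=I_p$. Let $C$ be the invertible matrix whose rows are the $p$ possible values of $\zeta'$. Put $z=Cx$, so that $\zeta'x=z_j$ in regime $j$.

Given regime $j$, let
$$\varepsilon\sim N\big(0,\;C'\operatorname{diag}(\omega_{j1},\dots,\omega_{jp})\,C\big),\qquad\omega_{ji}>0 .$$
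Put $\Sigma_0=\operatorname{Var}(\varepsilon)$ and $r=\epsilon\Sigma_0\zeta+\varepsilon$. Then $D=\epsilon\Sigma_0$ and $\Sigma=\Sigma_0+O(\epsilon^2)$. Hence $\Psi_x/(2\epsilon)\to(x'\varepsilon)(\zeta'x)$ in $L^2$ as $\epsilon\to0$.

The covariance function of this limit is $p^{-1}\sum_{i,j}\omega_{ji}z_iz_j\tilde z_i\tilde z_j$. This is the covariance function of $\sum_{i\le j}s_{ij}g_{ij}z_iz_j$, where
$$s_{ii}^2=\omega_{ii}/p,\qquad s_{ij}^2=(\omega_{ij}+\omega_{ji})/p\quad(i<j).$$
Every choice of positive $s_{ij}$ can be obtained in this way. The limit is positive definite, so $\Omega\succ0$ for small $\epsilon$. The claim again follows by continuity. ∎

### A.7. Proof of Proposition 2

Expand $\sigma(\delta)$ to first order around $\widehat G$ and minimize over the Wald ellipsoid. By the Cauchy-Schwarz inequality, the minimum is
$$\widehat\sigma(\delta)-\sqrt{c_d/n}\,\widehat s(\delta)+O_p(n^{-1}),$$
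uniformly over unit vectors $\delta$.

The ratio of margins therefore converges to $\sqrt{c_d/k_\Omega}$, where $k_\Omega>0$ is the $(1-\alpha)$-quantile of $\mathcal L_\Omega$. By definition, $\sup_\Omega k_\Omega=k_p(1-\alpha)$. Since $c_d\sim p^2/2$, the last claim follows from Theorem 3. ∎
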